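\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title[Strict cutting planes for compositions]{Strict cutting planes for compositions of non-smooth functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct a deterministic strict cutting plane oracle for functions computed by a finite circuit whose gates are Lipschitz and lower or upper $C^1$, with known constants. The cuts approximate Clarke subgradients of the function itself, and no qualification condition is required. The oracle is a bisection guided by the intermediate values of the circuit. If the gates have a H\"older modulus of fixed exponent, as convex, concave and $C^{1,1}$ gates do, the number of evaluations is polynomial in the dimension, the depth, and the logarithms of the constants and of the accuracy. At a cost of the same kind, a trust-region step attains, up to a given tolerance, the decrease guaranteed by Goldstein's ideal method, although that quantity is NP-hard to approximate. This gives deterministic complexity bounds for $(\delta,\epsilon)$-stationarity. For a difference of two accessible convex functions, the Lipschitz constants of the two components enter only logarithmically. For deterministic black-box methods in high dimension, the dependence is at least linear.
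\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x),
\end{equation}
where the locally Lipschitz function $f$ is assembled from simpler non-smooth functions by sums, differences and compositions. Our aim is to compute, deterministically and at a controlled cost, the cutting planes which a trust-region method needs in order to find critical points $0\in\partial f(x^*)$.

A bundle trust-region method adds a plane to its working model whenever a trial step $z$ at the serious iterate $x$ fails. Noll \cite{Noll} identified the property of these planes on which convergence rests, and called it \emph{strictness}. Their slopes have to cluster in the Clarke subdifferential, and their value at $z$ has to reach $f(z)$ up to a locally uniform error $o(|z-x|)$. He gave strict oracles for lower $C^1$ functions, for upper $C^1$ functions, and for convex functions of a $C^1$ mapping. He also observed that these constructions have no calculus. Even for a sum $f_1+f_2$, one has to replace $\partial f$ by the larger set $\partial f_1+\partial f_2$. The price is spurious critical points, such as the origin for $f(t)=t+\max\{t,0\}-\max\{t,0\}$. Algorithmic differentiation has the same defect, see \cite{HLM}. There are methods which return a correct subgradient at a given point \cite{Gri,KB,KaLee}, but a strict oracle must also decide at which point to ask.

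The same difficulty appears in complexity theory. Goldstein's method \cite{Gol} reaches a $(\delta,\epsilon)$-stationary point in $O(1/(\delta\epsilon))$ steps, but each step is conceptual. With randomization it can be replaced by a method using $O(1/(\delta\epsilon^3))$ gradients \cite{Zhang,Davis}. For deterministic black-box methods no dimension-free bound exists \cite{Jordan}. Kornowski \cite{Kor} and Ding and Yuan \cite{DY} have recently shown that exponentially many queries are needed, and by \cite[Corollary 5.2]{Kor} this holds even for a single descent step.

Positive results without random sampling along the trial segment are known for special classes. For weakly convex or smooth functions a bisection of logarithmic length suffices \cite{Davis,Jordan}. For differences of convex functions, Kong and Lewis \cite{KL} give a bound which is polynomial in a modulus of non-convexity. That modulus can be exponential in the length of a formula for $f$ (Example \ref{saw}). Closest to our setting, Jordan et al.\ \cite{Jordan} treat circuits of sums, products and ReLU units by smoothing the gates, using Lipschitz bounds propagated through the circuit.

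We treat circuits whose gates are arbitrary lower or upper $C^1$ functions, with known Lipschitz constants and moduli. A gate may be a black box, like a maximum eigenvalue or the value function of a convex program. We only need to see its output. Nothing is smoothed, and the results concern the Clarke subdifferential of $f$ itself. We prove the following.
\begin{itemize}
\item A strict cut can be computed deterministically (Theorem \ref{oracle}). For H\"older moduli of fixed exponent, it costs one arbitrary subgradient and a number of evaluations which is linear in the depth and logarithmic in all other data. Function values alone suffice, at the price of a factor of about $n$.
\item Polynomially many cuts give a step which achieves the decrease guaranteed by Goldstein's ideal step, up to a tolerance entering logarithmically (Theorem \ref{ideal}). For rational piecewise linear circuits this takes polynomial time in the Turing model (Corollary \ref{turing}). In contrast, the tangent program of every model in the sense of \cite{Noll} is NP-hard (Proposition \ref{hard}).
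\item The resulting trust-region method has only critical accumulation points. For H\"older moduli it reaches $(\delta,\epsilon)$-stationarity with either $O(1/(\delta\epsilon^3))$ cuts, independently of $n$, or $O(1/(\delta\epsilon))$ serious steps of polynomial cost (Section \ref{convergence}). The constants of the gates enter only through their logarithms.
\end{itemize}
Except in Corollary \ref{turing}, we work with exact real arithmetic.

The method rests on two facts. First, a weighted sum $h$ of the gate outputs bounds the second differences of $f$. For convex gates this is the composition theorem for dc-functions \cite{Har,VZ}, see also \cite{GW}. Second, bisection applied to $f$ minus a backward difference of $h$ finds a point at which \emph{every} subgradient of $f$ is a strict cut. This second fact is the main new ingredient. The inner loops which use the cuts are adapted from \cite{Wolfe,Zhang,Davis}.

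Section \ref{control} introduces control functions and constructs them for circuits. The oracle is built in Section \ref{cuts}. Section \ref{method} describes the trust-region method, and Section \ref{convergence} gives its convergence and complexity. Lower bounds are proved in Section \ref{lower}, and Section \ref{applications} contains applications.

\section{Control functions}\label{control}

\subsection{Strict cuts}
Throughout, $|\cdot|$ is the Euclidean norm, $B(x,R)$ is the closed ball, and $D\subset\R^n$ is open and convex. We write $\partial f$ for the Clarke subdifferential \cite{Cla}, and put
\[
\partial_Rf(x)=\conv\bigcup_{y\in B(x,R)}\partial f(y),\qquad \mu_R(x)=\dist(0,\partial_Rf(x)).
\]
The point $x$ is \emph{$(\delta,\epsilon)$-stationary} if $\mu_\delta(x)\le\epsilon$. Goldstein's ideal step has length $R$ and is opposite to the shortest element of $\partial_Rf(x)$. It is guaranteed to decrease $f$ by $R\mu_R(x)$.

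\begin{definition}
Let $z\ne x$ and $\eta>0$. A vector $g$ is an \emph{$\eta$-cut} at $(z,x)$ if
\begin{itemize}
\item[$(C_1)$] $\dist(g,\partial f(y))\le\eta$ for some $y\in B(x,|z-x|)$;
\item[$(C_2)$] $f(z)\le f(x)+g^\T(z-x)+\eta|z-x|$.
\end{itemize}
\end{definition}

Such vectors exist by Lebourg's mean value theorem. The problem is to compute one.

\begin{remark}
This is a quantitative form of strictness. Take $\eta=|z-x|$ and use the plane $f(x)-|z-x|^2+g^\T(\cdot-x)$. Its value at $z$ is at least $f(z)-2|z-x|^2$, which is axiom $(\widehat{\mathcal O}_3)$ of \cite{Noll}. If the values of such planes at $x$ tend to $f(x)$, then $z\to x$, and by $(C_1)$ the slopes cluster in $\partial f(x)$. This is axiom $(\mathcal O_2)$. We work directly with $(C_1)$ and $(C_2)$, and do not use the convergence theorem of \cite{Noll}.
\end{remark}

\subsection{Control of second differences}
A \emph{modulus} is a non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(r)\to0$ as $r\to0^+$. Given points $a,b$ and $\lambda\in[0,1]$, we abbreviate
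\[
[u]=\lambda u(a)+(1-\lambda)u(b)-u(\lambda a+(1-\lambda)b).
\]
A function $u$ on a convex set is \emph{$\omega$-convex} if
\[
[u]\ge-\lambda(1-\lambda)|a-b|\,\omega(|a-b|)
\]
for all $a,b,\lambda$. Convexity is the case $\omega=0$, and weak convexity is the case of a linear modulus. A locally Lipschitz function is lower $C^1$ exactly when it is $\omega$-convex near each point for some modulus, see \cite{DG}.

\begin{definition}
A function $h$ is a \emph{control function} for $f$ on $D$, with constants $\Lambda\ge1$ and $\omega$, if $f$ and $h$ are $\Lambda$-Lipschitz on $D$ and both $h+f$ and $h-f$ are $\omega$-convex on $D$. An \emph{evaluation} is the computation of $f$ and $h$ at one point.
\end{definition}

For $\omega=0$ the notion comes from the theory of dc-functions \cite{VZ}. If $f=f_1-f_2$ with $f_1,f_2$ convex and Lipschitz, then $h=f_1+f_2$ is a control function. We put
\[
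H_v(y)=h(y+v)-2h(y)+h(y-v).
\]

\begin{lemma}\label{second}
Let $h$ be a control function for $f$, and let $y\pm v\in D$. Then every $g\in\partial f(y)$ satisfies
\begin{equation}\label{key}
\big|f(y+v)-f(y)-g^\T v\big|\le H_v(y)+2|v|\,\omega(|v|).
\end{equation}
\end{lemma}

\begin{proof}
1) Let $u$ be Lipschitz and $\omega$-convex. For $y'$ near $y$ and $0<\lambda<1$ we have
\[
\lambda^{-1}\big(u(y'+\lambda v)-u(y')\big)\le u(y'+v)-u(y')+|v|\,\omega(|v|).
\]
Take the upper limit as $y'\to y$ and $\lambda\to0^+$. It follows that every $p\in\partial u(y)$ satisfies $p^\T v\le u(y+v)-u(y)+|v|\omega(|v|)$.

2) The function $h$ is $\omega$-convex, being the mean of $h+f$ and $h-f$. By the Clarke sum rule, $g=p-q$ with $p\in\partial(h+f)(y)$ and $q\in\partial h(y)$. Apply 1) to $h+f$ with the vector $v$, and to $h$ with the vector $-v$. The sum of the two inequalities is
\[
g^\T v\le f(y+v)-f(y)+H_v(y)+2|v|\,\omega(|v|).
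\]
Since $h$ also controls $-f$, and $-g\in\partial(-f)(y)$, the opposite estimate follows in the same way.
\end{proof}

\subsection{Circuits}

\begin{definition}\label{circuit}
A \emph{circuit} on $D$ is a list of functions $u_1,\dots,u_N:D\to\R$, called nodes, such that $u_i(x)=x_i$ for $i\le n$, and
\[
u_i=\varphi_i\circ U_i,\qquad U_i=(u_j)_{j\in P_i},\qquad \emptyset\ne P_i\subset\{1,\dots,i-1\}
\]
for $i>n$. It computes $f=u_N$. Each \emph{gate} $\varphi_i$ is defined on an open convex set containing $U_i(D)$. We require that on this set, and with respect to the maximum norm, $\varphi_i$ is $\ell_i$-Lipschitz and $\sigma_i\varphi_i$ is $\omega_0$-convex. The numbers $\ell_i$, the signs $\sigma_i=\pm1$ and the modulus $\omega_0$ are part of the data.

The inputs have depth $0$, and the depth of $u_i$ is one more than the largest depth in $P_i$. We write $d$ for the largest depth of a node, and $\kappa=\max\{1,\max_i\ell_i|P_i|\}$.
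\end{definition}

Lipschitz convex and concave functions are gates, and so are Lipschitz functions with uniformly continuous gradient. Gates need not be monotone. The function $f$ is in general neither regular nor lower or upper $C^1$.

\begin{proposition}\label{calculus}
Given a circuit, put $h_i=0$ for $i\le n$ and
\begin{equation}\label{recursion}
h_i=\sigma_iu_i+2\ell_i\sum_{j\in P_i}h_j\qquad(i>n).
\end{equation}
Then $h=h_N$ is a control function for $f$, with constants
\[
\Lambda=(4\kappa)^d,\qquad \omega(r)=\Lambda\,\omega_0(\Lambda r).
\]
\end{proposition}

\begin{proof}
1) Let $u_i$ have depth at most $k$. By induction, $u_i$ is $\kappa^k$-Lipschitz. Also $h_i$ is $(4\kappa)^k$-Lipschitz, because $\kappa^k+2\kappa(4\kappa)^{k-1}\le(4\kappa)^k$.

2) Fix $a,b\in D$ and $\lambda\in[0,1]$, and put $w=\lambda(1-\lambda)|a-b|\,\omega_0(\Lambda|a-b|)$. We claim that
\begin{equation}\label{induction}
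|[u_i]|\le[h_i]+(4\kappa)^kw
\end{equation}
for all nodes of depth at most $k\le d$. This is clear for the inputs. Let $i>n$, and put $\bar U=\lambda U_i(a)+(1-\lambda)U_i(b)$. By $\omega_0$-convexity of the gate and by 1),
\[
\lambda\sigma_iu_i(a)+(1-\lambda)\sigma_iu_i(b)-\sigma_i\varphi_i(\bar U)\ge-\kappa^{k-1}w.
\]
The vector $\bar U-U_i(\lambda a+(1-\lambda)b)$ has the entries $[u_j]$, $j\in P_i$. Since $\varphi_i$ is $\ell_i$-Lipschitz, we obtain $[\sigma_iu_i]\ge-A$, where
\[
A=\kappa^{k-1}w+\ell_i\sum_{j\in P_i}|[u_j]|\ge0.
\]
Hence $|[u_i]|\le[\sigma_iu_i]+2A$. The induction hypothesis and \eqref{recursion} now give
\[
|[u_i]|\le[h_i]+2\kappa^{k-1}w+2\kappa(4\kappa)^{k-1}w\le[h_i]+(4\kappa)^kw.
\]
For $i=N$ and $k=d$, estimate \eqref{induction} says that $h\pm f$ are $\omega$-convex.
\end{proof}

One forward pass through the circuit gives $h$ along with $f$, at the cost of $O(\sum_i|P_i|)$ additional arithmetic operations. The constant $\Lambda$ is large, and for convex control functions this cannot be avoided.

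\begin{example}\label{saw}
Let $w_0(t)=t$ and $w_k=|w_{k-1}-2^{-k}|$. Then $f=w_d$ is $1$-Lipschitz, and its slope alternates between $1$ and $-1$ at $2^d-1$ points of $(0,1)$. The slope of a control function with $\omega=0$ must jump by at least $2$ at each of these points. Hence $\Lambda\ge2^d-1$. A bound which is polynomial in $\Lambda$ is therefore exponential in the length of the circuit.
\end{example}

\section{The cutting plane oracle}\label{cuts}
Let $h$ be a control function for $f$ with known constants $\Lambda$ and $\omega$. For $0<\eta\le1$, let $m(\eta)$ be the least integer $m\ge1$ such that
\begin{equation}\label{defm}
8\Lambda2^{-m}+2\omega(2^{-m})\le\eta.
\end{equation}
For $\omega=0$ we have $m(\eta)=\lceil\log_2(8\Lambda/\eta)\rceil$. For a circuit with $\omega_0(r)=\rho r^\alpha$, $0<\alpha\le1$, Proposition \ref{calculus} gives $\omega(r)\le\rho\Lambda^2r^\alpha$, and therefore
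\begin{equation}\label{holder}
m(\eta)\le\Big\lceil\frac1\alpha\Big(2d\log_2(4\kappa)+\log_2\frac{8+2\rho}{\eta}\Big)\Big\rceil.
\end{equation}

\subsection{Bisection}
Bisection on $f$ alone finds a short interval with a large secant slope. But this interval may contain kinks, and then its secant slope says nothing about the subgradients. Estimate \eqref{key} shows how to correct the function being bisected.

\begin{lemma}\label{bisection}
Let $u,h$ be $\Lambda$-Lipschitz on $D$. Let $a\ne b$ with $B(a,2|b-a|)\subset D$, let $m\ge1$, and put $v=2^{-m}(b-a)$ and $r=2^{-m}|v|$. From the values of $u$ and $h$ at $2m+4$ points, one can find $c$ such that $B(c,r)\subset B(a,|b-a|)$ and
\begin{equation}\label{bisected}
u(y+v)-u(y)-H_v(y)\ge2^{-m}\big(u(b)-u(a)-8\Lambda|v|\big)
\end{equation}
for all $y\in B(c,r)$.
\end{lemma}

\begin{proof}
Put
\[
\Psi(y)=u(y)-h(y)+h(y-v).
\]
This function is $3\Lambda$-Lipschitz, and the left side of \eqref{bisected} equals $\Psi(y+v)-\Psi(y)$. Moreover,
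\[
\Psi(b)-\Psi(a)\ge u(b)-u(a)-2\Lambda|v|.
\]
Halve the segment $[a,b]$ $m$ times, each time keeping a half on which the increment of $\Psi$ is largest. This uses $m+2$ values of $\Psi$. It ends with a segment $[c,c+v]\subset[a,b]$ such that
\[
\Psi(c+v)-\Psi(c)\ge2^{-m}\big(\Psi(b)-\Psi(a)\big).
\]
Replacing $c$ by $y\in B(c,r)$ changes the left side by at most $6\Lambda r=6\Lambda2^{-m}|v|$. This proves \eqref{bisected}. The inclusion of the balls follows from $|c-a|\le|b-a|-|v|$ and $r\le|v|$.
\end{proof}

\subsection{Subgradients from function values}
It remains to find a subgradient somewhere in the ball $B(c,r)$. If $f$ does not come with a subgradient routine, the same bisection provides one. It uses a different scale in each coordinate, in the spirit of lexicographic differentiation \cite{Nes}.

\begin{lemma}\label{values}
Let $0<r\le1$, $B(c,2r)\subset D$, $0<\eta\le1$ and $m=m(\eta/\sqrt n)$. With $n(2m+5)+1$ evaluations one can find $y\in B(c,r)$ and $g\in\R^n$ such that $|g-\bar g|\le\eta$ for every $\bar g\in\partial f(y)$.
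\end{lemma}

\begin{proof}
Put $c_0=c$ and $r_0=r$. For $i=1,\dots,n$, apply Lemma \ref{bisection} with $u=0$, $a=c_{i-1}$ and $b=c_{i-1}+r_{i-1}e_i$. This gives a positive multiple $v_i$ of $e_i$, with $|v_i|\le2^{-m}$, and a ball $B(c_i,r_i)\subset B(c_{i-1},r_{i-1})$ on which
\[
H_{v_i}\le8\Lambda2^{-m}|v_i|.
\]
The point $y=c_n$ lies in all these balls. Define $g_i=(f(y+v_i)-f(y))/|v_i|$. By \eqref{key} and \eqref{defm}, every $\bar g\in\partial f(y)$ satisfies $|g_i-\bar g_i|\le\eta/\sqrt n$ for all $i$.
\end{proof}

\subsection{Subgradients from algorithmic differentiation}
An \emph{abs-circuit} is a circuit in which every gate is either the absolute value, or is differentiable with
\[
\|\nabla\varphi_i(a)-\nabla\varphi_i(b)\|_1\le\omega_0(\|a-b\|_\infty).
\]
Maxima and minima can be expressed with such gates. A \emph{pass} is either a forward evaluation of the circuit, including the partial derivatives of the smooth gates, or a reverse sweep through a linearized circuit. For abs-circuits the dimension can be replaced by the number of kinks.

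\begin{lemma}\label{ad}
Let $f$ be computed by an abs-circuit with $s$ absolute values. Let $B(c,r)\subset D$ and $\eta>0$. With $2s+2$ passes one can find $y\in B(c,r)$ and $g\in\R^n$ such that $|g-\bar g|\le\eta$ for every $\bar g\in\partial f(y)$.
\end{lemma}

\begin{proof}
Put $\eta_k=(5\kappa)^{k-d}\eta$, and reduce $r$ so that $\omega_0(\kappa^dr)\le\eta_0$. We treat the nodes in order and maintain a current ball, initially $B(c,r)$, which can only shrink. To a node $u_i$ of depth $k$ we assign a vector $p_i$ such that $x\mapsto u_i(x)-p_i^\T x$ is $\eta_k$-Lipschitz on the current ball. For the inputs, $p_i=e_i$.

1) Let $\varphi_i$ be smooth. Put $\gamma=\nabla\varphi_i(U_i(c))$ and $p_i=\sum_{j\in P_i}\gamma_jp_j$. For $a,b\in B(c,r)$, the segment joining $U_i(a)$ and $U_i(b)$ stays within distance $\kappa^dr$ of $U_i(c)$ in the maximum norm. Hence
\[
\big|u_i(a)-u_i(b)-\gamma^\T(U_i(a)-U_i(b))\big|\le\eta_0\kappa^{k-1}|a-b|.
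\]
As $\|\gamma\|_1\le\kappa$, the new Lipschitz error is at most $\eta_0\kappa^{k-1}+\kappa\eta_{k-1}\le\eta_k$.

2) Let $u_i=|u_j|$. If $|p_j|\le4\eta_{k-1}$, then $u_j$ and $u_i$ are $5\eta_{k-1}$-Lipschitz on the current ball, and we put $p_i=0$. Otherwise, let $B(c',r')$ be the current ball, and choose $\sigma=\pm1$ with $\sigma u_j(c')\ge0$. Pass to the ball with center $c'+\frac12r'\sigma p_j/|p_j|$ and radius $r'/4$. On this ball
\[
\sigma u_j\ge\tfrac14r'|p_j|-\tfrac34r'\eta_{k-1}>0.
\]
So $u_i=\sigma u_j$ there, and we put $p_i=\sigma p_j$.

3) Let $y$ be the center of the last ball and $g=p_N$. Then $x\mapsto f(x)-g^\T x$ is $\eta$-Lipschitz near $y$, which gives the estimate. The $p_i$ are the gradients of the nodes of a linear circuit. They are needed explicitly only for the $s$ arguments of the absolute values and for the output, and each costs one reverse sweep. In addition there is one forward pass at $c$, and at most one for each absolute value.
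\end{proof}

\subsection{The oracle}

\begin{theorem}\label{oracle}
Let $h$ be a control function for $f$ on $D$ with known constants. Let $0<|z-x|\le1$, $B(x,2|z-x|)\subset D$ and $0<\eta\le1$. An $\eta$-cut at $(z,x)$ can be computed deterministically in each of the following ways.
\begin{itemize}
\item[(a)] From $2m(\eta/2)+4$ evaluations and one arbitrary Clarke subgradient of $f$ at one point.
\item[(b)] From $O\big(n\,m(\eta/(2\sqrt n))\big)$ evaluations, without any derivatives.
\item[(c)] From $2m(\eta/2)+2s+6$ passes, if $f$ is computed by an abs-circuit with $s$ absolute values and $h$ is given by \eqref{recursion}.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma \ref{bisection} with $u=f$, $a=x$, $b=z$ and $m=m(\eta/2)$. Let $y\in B(c,r)$ and $\bar g\in\partial f(y)$. By \eqref{key} and \eqref{bisected},
\[
\bar g^\T v\ge2^{-m}\big(f(z)-f(x)-8\Lambda|v|\big)-2|v|\,\omega(|v|).
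\]
Multiply by $2^m$, and use $|v|=2^{-m}|z-x|\le2^{-m}$ together with \eqref{defm}. This gives
\[
\bar g^\T(z-x)\ge f(z)-f(x)-\tfrac\eta2|z-x|.
\]
Since $B(c,r)\subset B(x,|z-x|)$, every vector within distance $\eta/2$ of $\partial f(y)$, for any $y\in B(c,r)$, is an $\eta$-cut. In case (a) take a subgradient at $c$. In cases (b) and (c) use Lemma \ref{values} or Lemma \ref{ad} with accuracy $\eta/2$.
\end{proof}

\section{Trust-region method}\label{method}
From now on, $L$ is a Lipschitz constant of $f$ itself on $D$, with $1\le L\le\Lambda$. It may be far smaller than $\Lambda$. We fix a serious iterate $x$ with $B(x,2)\subset D$, and a trust-region radius $0<R\le1$. Every $\eta$-cut at a point of $B(x,R)$ has norm at most $G:=L+\eta$ and lies within distance $\eta$ of $\partial_Rf(x)$. The same holds for convex combinations of such cuts.

An \emph{inner loop} with tolerance $0<\epsilon\le1$ is a procedure with two possible outcomes:
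\begin{itemize}
\item[$(S)$] a point $z\in B(x,R)$ with $f(z)\le f(x)-R\epsilon/8$;
\item[$(T)$] a proof that $\mu_R(x)\le\epsilon$.
\end{itemize}
We describe two inner loops. Both are known in essence, and we include the proofs because our cuts are inexact.

\subsection{Aggregation}
The first loop keeps an aggregate slope $g^*$ and the latest cut \cite{Wolfe,Zhang}. Put $\eta=\epsilon/8$, and initialize $g^*$ as an $\eta$-cut at $(x+Re_1,x)$. Then repeat the following steps.
\begin{enumerate}
\item If $|g^*|\le\epsilon/2$, stop with $(T)$.
\item Put $z=x-Rg^*/|g^*|$. If $f(z)\le f(x)-R|g^*|/4$, stop with $(S)$.
\item Otherwise (null step), compute an $\eta$-cut $g$ at $(z,x)$, and replace $g^*$ by the shortest vector in $[g^*,g]$.
\end{enumerate}

\begin{lemma}\label{aggregation}
This inner loop stops with a correct outcome after at most $81L^2/\epsilon^2$ cuts.
\end{lemma}

\begin{proof}
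In step (1) we have $\mu_R(x)\le|g^*|+\eta\le\epsilon$. In step (2) we have $|g^*|/4>\epsilon/8$. So both outcomes are correct.

At a null step, $(C_2)$ and $\eta<|g^*|/4$ give $g^\T g^*\le\frac14|g^*|^2+\eta|g^*|\le\frac12|g^*|^2$. With $t=|g^*|^2/(8G^2)\le1$ it follows that
\[
|g^*+t(g-g^*)|^2\le(1-t)|g^*|^2+4G^2t^2=|g^*|^2-\frac{|g^*|^4}{16G^2}.
\]
Thus $|g^*|^{-2}$ starts at $G^{-2}$ or more, and grows by at least $1/(16G^2)$ at each null step. After $k$ null steps the loop can continue only if $16+k<64G^2/\epsilon^2$. Finally, $G\le9L/8$.
\end{proof}

\subsection{Central cuts}
The second loop chooses the trial steps as the centers of ellipsoids. A similar use of a cutting plane method appears in \cite{Davis}. We recall from \cite[Chapter 3]{GLS} that a half-ellipsoid cut off through the center is contained in an explicitly given ellipsoid whose volume is at most $e^{-1/(2n+2)}$ times the original one.

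\begin{theorem}\label{ideal}
Let $0<\eta\le1$ and $K=\lfloor2n(n+1)\ln(2G/\eta)\rfloor+1$. With at most $K$ $\eta$-cuts, and a polynomial number of other arithmetic operations, one can find $z\in B(x,R)$ such that
\begin{equation}\label{goldstein}
f(z)\le f(x)-R\mu_R(x)+3\eta R.
\end{equation}
\end{theorem}

\begin{proof}
1) Put $B=B(x,R)$ and $E_1=B$. For $k=1,\dots,K$, let $z^k$ be the center of $E_k$. If $z^k\notin B$, put $p_k=z^k-x$. If $z^k\in B$, call $k$ \emph{productive}, and let $p_k$ be an $\eta$-cut at $(z^k,x)$. When $z^k=x$, use a cut at $(x+Re_1,x)$ instead. For every productive $k$ we then have
\begin{equation}\label{productive}
f(z^k)\le f(x)+p_k^\T(z^k-x)+\eta R.
\end{equation}
If $p_k=0$, then $\mu_R(x)\le\eta$, and $z=x$ satisfies \eqref{goldstein}. Otherwise, let $E_{k+1}$ be the ellipsoid enclosing $\{y\in E_k:p_k^\T(y-z^k)\le0\}$. Steps which are not productive remove no point of $B$. At the end, return the productive $z^k$ with the least value of $f$.

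2) Let $g^*$ be the shortest vector in the convex hull of the productive $p_k$. Then $|g^*|\ge\mu_R(x)-\eta$, and $p_k^\T g^*\ge|g^*|^2$ for all productive $k$. Put $y^*=x-Rg^*/|g^*|$, or $y^*=x$ if $g^*=0$. It follows that
\[
p_k^\T(y^*-x)\le-R|g^*|\qquad\text{for all productive }k.
\]

3) Let $t=\eta/(2G)$. By the choice of $K$ we have $\vol E_{K+1}<t^n\vol B$. Hence some point $w$ of the set $y^*+t(B-y^*)\subset B$ lies outside $E_{K+1}$. It was removed at a productive step $k$, so $p_k^\T(w-z^k)>0$. Using \eqref{productive} and $|w-y^*|\le2tR$, we find
\[
f(z^k)-f(x)\le p_k^\T(w-x)+\eta R\le-R|g^*|+2tGR+\eta R.
\]
The right side is at most $-R\mu_R(x)+3\eta R$.
\end{proof}

With $\eta=\epsilon/8$ this is an inner loop. If the point $z$ does not satisfy $(S)$, then \eqref{goldstein} gives $\mu_R(x)\le\epsilon/2$, so $(T)$ holds. The number of cuts is at most $1+2n(n+1)\ln(18L/\epsilon)$.

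\subsection{Algorithm}
The radius is reduced only after outcome $(T)$, that is, when further cuts are known to be of little use. This plays the role of the secondary test in \cite{Noll}.

\begin{algo}\label{alg}
Choose $x^1$ and one of the two inner loops, and put $j=1$.
\begin{itemize}
\item[] \textbf{Step 1} (Initialize radius). Put $R=1$.
\item[] \textbf{Step 2} (Inner loop). Run the inner loop at $x^j$ with radius $R$ and tolerance $R$.
\item[] \textbf{Step 3} (Reduce radius). If the outcome is $(T)$, halve $R$ and return to step 2.
\item[] \textbf{Step 4} (Serious step). If the outcome is $(S)$, put $x^{j+1}=z$ and $R_j=R$, increase $j$, and return to step 1.
\end{itemize}
In the \emph{fixed accuracy version}, with $0<\delta,\epsilon\le1$, every inner loop has radius $\delta$ and tolerance $\epsilon$, and the algorithm stops at the first outcome $(T)$.
\end{algo}

\section{Convergence and complexity}\label{convergence}
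In this section $f$ has a control function on $D$ with known constants, and cuts are computed by Theorem \ref{oracle}. We assume that $\Delta:=f(x^1)-\inf_Df$ is finite, and that $B(x,2)\subset D$ for every $x\in D$ with $f(x)\le f(x^1)$. The number $2$ is only a normalization.

\begin{theorem}\label{global}
If Algorithm \ref{alg} makes finitely many serious steps, then its last serious iterate is critical. Otherwise, every accumulation point of the sequence $x^j$ is critical.
\end{theorem}

\begin{proof}
By upper semi-continuity of $\partial f$, a point $x^*$ is critical as soon as $\mu_R(x^*)=0$ for all small $R>0$. This holds whenever there are $y^i\to x^*$ and $r_i\to0^+$ with $\mu_{r_i}(y^i)\to0$.

Every inner loop terminates. So if $x^j$ is the last serious iterate, then $\mu_R(x^j)\le R$ for all $R=2^{-i}$, and $x^j$ is critical. In the other case, $R_j^2/8\le f(x^j)-f(x^{j+1})\to0$. For large $j$ the radius has therefore been halved at $x^j$, and $\mu_{2R_j}(x^j)\le2R_j$. Now pass to a convergent subsequence.
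\end{proof}

\begin{theorem}\label{complexity}
The fixed accuracy version stops at a $(\delta,\epsilon)$-stationary point after at most $1+8\Delta/(\delta\epsilon)$ inner loops.

Suppose in addition that $f$ is computed by a circuit with $\omega_0(r)=\rho r^\alpha$, $0<\alpha\le1$, and that $h$ is given by \eqref{recursion}. Put
\[
J=1+\frac{\Delta}{\delta\epsilon},\qquad M=\frac1\alpha\Big(d\log(4\kappa)+\log\frac{2+\rho}{\epsilon}\Big).
\]
Then the following bounds hold, with absolute implied constants.
\begin{itemize}
\item[(a)] With aggregation and an arbitrary subgradient routine, the method uses $O(JL^2\epsilon^{-2})$ subgradients and $O(JL^2\epsilon^{-2}M)$ evaluations.
\item[(b)] With central cuts and function values only, it uses
\[
O\big(Jn^3(M+\alpha^{-1}\log n)\log(2L/\epsilon)\big)
\]
evaluations.
\item[(c)] With aggregation, for an abs-circuit with $s$ absolute values, it uses $O(JL^2\epsilon^{-2}(M+s))$ passes.
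\end{itemize}
\end{theorem}

\begin{proof}
Every outcome $(S)$ decreases $f$ by at least $\delta\epsilon/8$, which proves the first statement. The number of cuts per inner loop is bounded by Lemma \ref{aggregation} or Theorem \ref{ideal}, with $\eta=\epsilon/8$. The cost of one cut is given by Theorem \ref{oracle} and \eqref{holder}.
\end{proof}

\begin{remark}
Bound (a) agrees with the randomized bound of \cite{Zhang,Davis} up to the factor $M$, which multiplies only the number of function values. Bound (b) agrees with the step count of Goldstein's conceptual method up to a factor polynomial in $n$, $d$, $1/\alpha$ and logarithms. In (a) and (c), the only constant of $f$ which enters polynomially besides $\Delta$ is its own Lipschitz constant $L$. The propagated bound $\kappa^d$ enters through its logarithm.
\end{remark}

\section{Lower bounds}\label{lower}

\subsection{Models are intractable}
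In \cite{Noll} models and oracles are closely linked, since each gives rise to the other. Computationally they are very different. A model $\phi(\cdot,x)$ is convex and satisfies $\phi(x,x)=f(x)$ and $\partial_1\phi(x,x)\subset\partial f(x)$. It also dominates the standard model $f(x)+f^\circ(x,\cdot-x)$, see \cite[Section 2.1]{Noll}. Hence $x$ minimizes $\phi(\cdot,x)$ if and only if $x$ is critical.

Call a circuit \emph{rational piecewise linear} if its gates are absolute values and affine maps with rational coefficients. Hardness of testing criticality for such functions is known \cite{TS}. We include a short argument which also covers $\mu_R$.

\begin{proposition}\label{hard}
For rational piecewise linear circuits, it is NP-hard to distinguish between the two cases $\partial f(0)\ni0$ and $\mu_R(0)=1$ for all $R>0$. In particular, whichever model is chosen, it is NP-hard to decide whether its tangent program at $0$ predicts a decrease.
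\end{proposition}

\begin{proof}
Consider a Boolean formula in conjunctive normal form. Represent a literal by $w_i$ or $-w_i$, a clause by the maximum of its literals, and the formula by the minimum $q(w)$ of its clauses. The formula is satisfiable if and only if $q(w)>0$ for some $w$. Put
\[
f(t,w)=\max\big\{t,\min\{0,t+q(w)\}\big\}.
\]
If the formula is not satisfiable, then $f(t,w)=t$, and $\mu_R(0)=1$. If it is satisfiable, then $f$ vanishes on the non-empty open cone $\{-q(w)<t<0\}$, and $0\in\partial f(0)$.
\end{proof}

There is no conflict with Theorem \ref{ideal}. The step found there may decrease $f$ by more than $R\mu_R(x)$, so it does not reveal the value of $\mu_R(x)$.

\subsection{The control function is needed}
The next result shows that Theorem \ref{complexity} depends on seeing $h$, and not merely on its existence. It also shows that some dependence on $n$ is necessary when no subgradient of $f$ is available. The argument is the resisting oracle of \cite{Jordan}, and the function in (i) is a special case of a construction in \cite{DY}.

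\begin{proposition}\label{black}
Let $n\ge T+3$, $\delta=1/4$ and $\epsilon=1/2$. Consider a deterministic method which starts at $0$, makes at most $T$ queries, and returns a point. In each of the following situations there is a $3$-Lipschitz function $f$ on $\R^n$, with $f(0)-\inf f\le1$, for which the returned point is not $(\delta,\epsilon)$-stationary.
\begin{itemize}
\item[(i)] A query at $q$ returns $f(q)$ and $\partial f(q)$. Here $f$ has a control function with $\omega=0$ and $\Lambda=6(T+2)$.
\item[(ii)] A query at $q$ returns $f(q)$, $h(q)$, and one subgradient of each of $h+f$ and $h-f$, chosen by the oracle. Here $h$ is a control function with $\omega=0$ and $\Lambda=2$.
\end{itemize}
\end{proposition}

\begin{proof}
1) In case (i), answer every query with the value $0$ and the subdifferential $\{e_1\}$. Let $q_1,\dots,q_k$, $k\le T+2$, be the distinct points among the origin, the queries and the output. Choose a unit vector $w$ orthogonal to $e_1$ and to all $q_i$. Put $u=(e_1+w)/\sqrt2$ and $P=I-uu^\T$. For $r>0$ define
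\[
\psi_i(x)=e_1^\T(x-q_i)+2\max\{0,|P(x-q_i)|-r\},
\]
and let $F=\min_i\psi_i$ and $f=\max\{F,-1\}$. All these functions are $3$-Lipschitz.

Since $|Pa|\ge|a|/\sqrt2$ for $a\perp w$, we have $\psi_i(q_j)>0$ for $i\ne j$ if $r$ is small. Hence $f(x)=e_1^\T(x-q_j)$ near $q_j$, in agreement with the answers. On $B(q_j,\delta)$ we have $F\ge-3/4$, so $f=F$ near this ball. Moreover, $F(x+tu)=F(x)+t/\sqrt2$. Therefore every $g\in\partial_\delta f(q_j)$ satisfies $g^\T u=1/\sqrt2>\epsilon$.

The functions $S=\sum_i\psi_i$ and $V=\max_i(S-\psi_i)$ are convex and $3k$-Lipschitz, and $f=\max\{S,V-1\}-V$. So $\max\{S,V-1\}+V$ is a control function with the stated constants.

2) In case (ii), answer every query with zeros. Choose a unit vector $w$ orthogonal to the queries and to the output, and put
\[
f(x)=\max\{w^\T x,-1\},\qquad h(x)=|w^\T x|+\max\{0,-1-w^\T x\}.
\]
The functions $h\pm f$ are convex and non-negative, and they vanish on $w^\perp$. So the answers are admissible. At the output, $\partial_\delta f=\{w\}$.
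\end{proof}

In situation (i), access to the values of $h$ reduces the number of queries from more than $T$ to $O(\log(T+2))$, by Theorem \ref{oracle}(a) and Lemma \ref{aggregation}.

\section{Applications}\label{applications}

\subsection{Piecewise linear circuits}
Rational piecewise linear circuits include ReLU networks of any depth, considered as functions of their input. For them Theorem \ref{ideal} holds in the Turing model.

\begin{corollary}\label{turing}
Given a rational piecewise linear circuit, a rational point $x$, and rationals $R,\eta\in(0,1]$, one can compute a rational point $z\in B(x,R)$ with
\[
f(z)\le f(x)-R\mu_R(x)+\eta R
\]
deterministically, in time polynomial in the binary length of the data.
\end{corollary}

\begin{proof}
Here $D=\R^n$ and $\omega=0$, and $\log\Lambda$ is polynomial in the length of the circuit. We apply Theorem \ref{ideal} with $L=\Lambda$ and accuracy $\eta/3$, using the cuts of Theorem \ref{oracle}(b).

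Lemma \ref{bisection} remains true with the smaller radius $r=2^{-m}\|v\|_\infty$. Then all points are rational, and the $n+1$ bisections needed for one cut increase their length only polynomially. The values of $f$ and $h$ at a rational point are computed in polynomial time, because every node is a sum over paths of products in which each coefficient occurs at most once.

Finally, we use the ellipsoid method with rounding \cite[Section 3.2]{GLS}. Its ellipsoids have rational data of polynomial length and contain the retained half-ellipsoids. Their volumes decrease by a factor $e^{-1/(5n)}$ at each step. The proof of Theorem \ref{ideal} applies with $K$ multiplied by a constant.
\end{proof}

\subsection{Differences of convex functions}
Let $f=f_1-f_2$ with $f_1,f_2$ convex and Lipschitz, and take $h=f_1+f_2$. Methods which linearize the two components separately aim at points with $\partial f_1(x)\cap\partial f_2(x)\ne\emptyset$. This is also the notion obtained from the additive model in \cite[Section 2]{Noll}, and it depends on the decomposition. A bundle method for Clarke critical points of dc-functions is given in \cite{Joki}.

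Under the level set assumptions of Section \ref{convergence}, Theorem \ref{global} gives Clarke critical accumulation points from the values of $f_1$ and $f_2$ alone. No polyhedral structure is needed. The cost of a cut depends on the decomposition only through $\log\Lambda$, so adding a large convex function to both components does little harm.

\subsection{Eigenvalue and min-max criteria}
The sum $\Sigma_k$ of the $k$ largest eigenvalues of a symmetric matrix is a convex gate. Hence $\lambda_k=\Sigma_k-\Sigma_{k-1}$ is computed by a circuit. On bounded domains, so are spectral gaps, products of eigenvalues, and finite minima and maxima of such criteria, applied to matrix functions which are $C^2$ on a neighborhood of the closure of the domain. Maxima and minima over compact families of $C^2$ functions are gates with a linear modulus, provided they can be evaluated and bounds on the derivatives are known.

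In all these cases Theorem \ref{complexity}(b) applies with $\alpha=1$. Eigenvectors, multiplicities and active sets are not needed.

\subsection{Constraints}
Let $C$ be closed and convex. The distance $d_C$ is a convex gate, so $f+2Ld_C$ is computed by a circuit whenever $f$ is. Outside $C$ the gradient of $d_C$ has norm $1$, so the penalized function has no critical points there. Its critical points in $C$ satisfy $0\in\partial f(x^*)+N_C(x^*)$. If the penalized function meets the assumptions of Section \ref{convergence}, then Theorem \ref{global} yields critical points of the constrained program $\min_{x\in C}f(x)$ studied in \cite{Noll}.

\end{document}
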